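# Exact Probability-Matching Predictors for the Generalised Extreme Value Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is constructed whose exceedance probability is exactly $1/T$ for independent data from every Generalised Extreme Value (GEV) distribution, with the location $\mu$, scale $\sigma$ and shape $\xi$ all unknown. It exists for every sample size $N\ge24$ and every return period $T\ge N+1$. It is a finite, non-randomised, location- and scale-equivariant function of the twelve largest observations, and it is non-decreasing in $T$. For sufficiently large $N$, the same holds in other three-parameter families whose base distribution satisfies a power series condition.

That predictor is discontinuous and usually very large. A second construction shows that, for large GEV samples, exactness need not cost accuracy. With fifty observations set aside, the plug-in predictor from any $\sqrt N$-consistent fit can be made exact by altering it on an event whose probability tends to zero, provided that $T\to\infty$ and $(\log T)^5\,T^{\max(-\xi,0)}=o(\sqrt N)$. For $T=N^\beta$ with $\beta>1$, this covers every shape at which consistent equivariant prediction is possible at all.

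## 1 Introduction

A flood defence built to the "1 in $T$" level is meant to be overtopped next year with probability $1/T$. The level has to be computed from a record of $N$ annual maxima, so we take the probability over both the record and the new year. A rule which achieves $1/T$ at all parameter values is called *probability-matching*. This paper asks whether such a rule exists beyond the span of the record for the GEV, the standard model for annual maxima.

The usual frequentist rule, a quantile of the fitted distribution, does not match. Jewson, Sweeting and Jewson (2025) found that the 200-year level fitted to 50 GEV observations by maximum likelihood is exceeded more than twice as often as intended. Bayesian prediction with their calibrating priors reduces this error. Other methods work through confidence limits for a high quantile and aim at an inequality, with an asymptotic justification (Müller and Wang, 2017; Pasche, Lam and Engelke, 2025).

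Exact solutions are known in two restricted settings. If the shape is given, the model is a location-scale family, and pivots or the right-invariant prior solve the problem (Engelhardt and Bain, 1979; Severini, Mukerjee and Ghosh, 2002). If nothing is given, order statistics match by exchangeability, as in conformal prediction (Vovk, Gammerman and Shafer, 2005), but they stop at $T=N+1$.

Having only a few parameters is not in itself enough to pass this limit. For a symmetric predictor, count how many of $N+1$ observations exceed the prediction made from the other $N$. If the predictor matches, this integer has mean $(N+1)/T$. If also the order statistics are complete, the integer must equal its mean, which is impossible for $T>N+1$. Mattner (1996) showed that completeness of the order statistics is generic even among smooth parametric models.

McRobie (2013a) asked whether matching predictors exist in three-parameter location-scale-shape families, naming the Generalised Pareto Distribution (GPD) and the GEV. For the GPD he constructed predictors designed to match as $\xi\to\pm\infty$, and tuned them numerically in between (see also McRobie, 2014). No exact solution appears to have been published for the GEV with unknown shape.

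We answer the question for the GEV. Theorem 1 gives exact matching for all $N\ge24$, all $T\ge N+1$ and all real $\xi$. Its proof starts from the "elemental" estimators of McRobie (2013b), which he showed to be unbiased for the GPD. We find the whole distribution of those built from three adjacent order statistics, and use it to replace the infinitely many matching conditions by one fixed-point equation. Theorem 2 combines this result with max-stability to make familiar predictors exact in large samples, under the growth condition on $T$ stated in the abstract. Theorem 3 extends Theorem 1 to other families. The longer derivations are in the appendices.

## 2 Sampling Distributions of the Spacing Ratios

Let the data $x_1,\dots,x_N$ and the next value $x_{next}$ be independent copies of

$$\mu+\sigma\,\frac{Y^{-\xi}-1}{\xi},\qquad \mu,\xi\in\mathbb R,\quad\sigma>0, \tag{1}$$

where $Y$ is unit exponential. Formulae at $\xi=0$ are read as limits. This is the GEV. We write $F$ for its distribution function and $\bar F=1-F$.

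Order the data from the top, $X_1>X_2>\dots>X_N$, and form the invariant statistics

$$\lambda_i=\log\frac{X_i-X_{i+1}}{X_{i+1}-X_{i+2}}.$$

A dagger marks the same quantity computed from the *pooled* sample of size $n=N+1$, which includes $x_{next}$.

### 2.1 An expansion into independent spacings

Let $Y_1<\dots<Y_n$ be the pooled exponentials, and put $u_i=Y_i/Y_K$ for $i<K$. Integrating out $Y_K$ gives the density

$$\frac{n!\,(K-1)!}{(n-K)!}\,\big(n-K+1+u_1+\dots+u_{K-1}\big)^{-K},\qquad 0<u_1<\dots<u_{K-1}<1. \tag{2}$$

For $n\ge2K-1$, the Taylor series of (2) converges absolutely on the unit cube, geometrically in the total degree. Each monomial $\prod u_i^{j_i-1}$, once normalised, is a probability density. Under it the variables $\log(Y_{i+1}/Y_i)$ are independent exponentials with rates $r_i=j_1+\dots+j_i$, as for the generalised order statistics of Kamps (1995).

For integers $1\le r<s$, let $P^{rs}_\xi$ be the law of

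$$\lambda=\log\frac{e^{\xi E_1/r}-1}{1-e^{-\xi E_2/s}},$$

where $E_1,E_2$ are independent unit exponentials. Under a monomial, $\lambda_i^\dagger$ has law $P_\xi^{r_ir_{i+1}}$, and those with odd $i$ are independent. Taking $K=13$ and $n\ge25$, we obtain the signed mixture

$$\operatorname{Law}(\lambda^\dagger_1,\lambda^\dagger_3,\dots,\lambda^\dagger_{11})=\sum_{\mathbf r}c_{\mathbf r}\;P^{r_1r_2}_\xi\otimes\dots\otimes P^{r_{11}r_{12}}_\xi,\qquad \sum_{\mathbf r}|c_{\mathbf r}|\,r_{12}^{10}<\infty. \tag{3}$$

The coefficients do not depend on $\xi$. Taking $K=3$ gives $\operatorname{Law}(\lambda_1^\dagger)=\sum c_{rs}P^{rs}_\xi$, where for $n\ge25$

$$c_{12}=\frac{n(n-1)}{(n-2)^2}\ge1,\qquad \sum|c_{rs}|=\frac{n(n-1)}{(n-3)(n-4)}\le\frac32. \tag{4}$$

The second value is the integral of (2) with the signs of $u_1,u_2$ reversed.

### 2.2 Reduction to a single observation

Define

$$\ell_{rs}(\lambda)=s\lambda-(s-r)\log(1+e^\lambda).$$

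This is an increasing bijection of $\mathbb R$, with $1\le\ell_{rs}'\le s$ and $|\ell_{rs}''|\le s$. For $s=r+1$ it is McRobie's elemental estimator. Let $W_{rs}$ have the law of $\ell_{rs}(\lambda)$ under $P_0^{rs}$, and put $W=W_{12}$. Appendix 1 proves the following.

**Lemma 1.** *Under $P^{rs}_\xi$, the variable $\ell_{rs}(\lambda)$ is distributed as $\xi E+W+\Delta_{rs}$. The three terms are independent, $E$ is unit exponential, the law of $\Delta_{rs}$ is free of $\xi$, and $\Delta_{12}=0$. Also $P(W\le x)=(1+4e^{-x})^{-1/2}$.*

Every factor in (3) is therefore a noisy version of the single variable $\xi E+W$. For a bounded Borel function $g$, write

$$\langle g\rangle_\xi=\mathbb E\,g(\xi E+W),\qquad \|g\|=\sup|g|.$$

We say that $g$ *represents* a function $\psi(\xi)$ if $g$ is free of $\xi$ and $\psi(\xi)=\langle g\rangle_\xi$ for all real $\xi$. By Lemma 1, the mean of a bounded $\phi(\lambda)$ under $P^{rs}_\xi$ is represented by

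$$\mathcal K_{rs}\phi(x)=\mathbb E\,\phi\big(\ell_{rs}^{-1}(x+\Delta_{rs})\big).$$

Hence $\mathbb E\,\phi(\lambda_1^\dagger)$ is represented by $\mathcal K\phi$, where $\mathcal K=\sum c_{rs}\mathcal K_{rs}$. Each $\mathcal K_{rs}$ has norm one, and $\mathcal K_{12}$ is an invertible isometry. By (4) and a Neumann series, $\mathcal K$ is invertible, with

$$\mathcal K1=1,\qquad \|\mathcal K^{-1}\|\le\Big(2c_{12}-\sum|c_{rs}|\Big)^{-1}\le2. \tag{5}$$

## 3 The Matching Problem

A *predictor* is a real-valued Borel function $x_T$ of the data, so infinite values and external randomisation are both excluded. It is *equivariant* if it commutes with increasing affine maps. It is *exact* if

$$P(x_{next}>x_T)=1/T\qquad\text{for all }(\mu,\sigma,\xi).$$

**Theorem 1.** *For every $N\ge24$ there is a family of exact, equivariant GEV predictors $x_T$, indexed by all real $T\ge N+1$. Each depends only on $X_1,\dots,X_{12}$, and for every data set $x_T$ is non-decreasing in $T$.*

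We shall represent the exceedance probability by a bounded function, and then adjust the predictor until that function is constant. This requires representations of probabilities that involve several spacing ratios. Appendix 2 supplies the two that we need. In both, $C$ is an absolute constant.

**Lemma 2.** *Let $\lambda\sim P^{rs}_\xi$ and $\tilde\lambda\sim P_\xi^{\tilde r\tilde s}$ be independent, and let $A\ge1$. Then $P\{\lambda>A(1+\tilde\lambda^2)\}$ is represented by a function of norm at most $C(s+\tilde s^2)/\sqrt A$.*

**Lemma 3.** *Let $\lambda^{(1)},\dots,\lambda^{(4)}$ be independent with laws $P_\xi^{r_is_i}$, where all $s_i\le s$, and let $|\omega|\ge1$. There is a linear operator $M$ on the bounded complex Borel functions, free of $\xi$, such that $\|M\|\le Cs^8/\omega^2$ and*

$$\mathbb E\exp\Big(\mathrm i\omega\sum_{i=1}^4\sinh\lambda^{(i)}\Big)\cdot\langle g\rangle_\xi=\langle Mg\rangle_\xi\qquad\text{for all }g\text{ and }\xi.$$

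## 4 A Predictor for All Shapes and Return Periods

This section proves Theorem 1. Constants may now depend on $N$.

### 4.1 The form of the predictor

Put $p=n/(7T)$, so that $0<p\le1/7$. For constants $\Omega,A_0\ge1$ to be chosen, let

$$V=\text{fractional part of }\ \Omega\,(\sinh\lambda_4+\sinh\lambda_6+\sinh\lambda_8+\sinh\lambda_{10}),$$

$$A(p,v)=A_0\,4^{\lceil\log_2\{(1+v)/p\}\rceil}.$$

The variable $V$ is nearly uniform, as in Poincaré's method of arbitrary functions. For a Borel function $\theta:\mathbb R\to[0,2p]$, define

$$x_T=\begin{cases}X_4,& V<\theta(\lambda_1),\\[2pt] X_3,&\theta(\lambda_1)\le V<2p,\\[2pt] X_1+(X_1-X_2)\exp\{A(p,V)(1+\lambda_2^2)\},& V\ge2p.\end{cases} \tag{6}$$

On the null set where the top twelve values contain a tie, put $x_T=X_1$.

The rank of $x_{next}$ in the pooled sample is uniform and independent of the pooled order statistics. An exceedance needs rank at most 4. In that case $V$ equals the variable $V^*$ formed in the same way from $\lambda_5^\dagger,\lambda_7^\dagger,\lambda_9^\dagger,\lambda_{11}^\dagger$. At rank 4 we have $\lambda_1=\lambda_1^\dagger$, and at rank 1 we have $\lambda_2=\lambda_3^\dagger$. Summing over the four ranks gives

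$$\begin{aligned}nP(x_{next}>x_T)={}&P\{V^*<\theta(\lambda_1^\dagger)\}+3P\{V^*<2p\}\\&+P\big\{V^*\ge2p,\ \lambda_1^\dagger>A(p,V^*)\big(1+(\lambda_3^\dagger)^2\big)\big\}.\end{aligned} \tag{7}$$

### 4.2 Representation of the three terms

Consider the component $\mathbf r$ of (3). Let $M_{j\mathbf r}$ be the operator of Lemma 3 for its last four factors, with $\omega=2\pi j\Omega$ and $j$ a non-zero integer. Then

$$\sum_{j\ne0}\|M_{j\mathbf r}\|\le C\,r_{12}^8/\Omega^2. \tag{8}$$

The Fourier coefficients $\chi_j=\mathbb E\,e^{2\pi\mathrm ijV^*}=\langle M_{j\mathbf r}1\rangle_\xi$ are thus summable. In this component $V^*$ has density $1+\sum_{j\ne0}\chi_je^{-2\pi\mathrm ijv}$, and it is independent of $(\lambda_1^\dagger,\lambda_3^\dagger)$.

Put $e_j(u)=\int_0^ue^{-2\pi\mathrm ijv}\,dv$. Integrating the density and summing over $\mathbf r$, the first term of (7) is represented by $\mathcal K\theta+\mathcal R(\theta)$, where

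$$\mathcal R(\theta)=\operatorname{Re}\sum_{\mathbf r}c_{\mathbf r}\sum_{j\ne0}M_{j\mathbf r}\,\mathcal K_{r_1r_2}(e_j\circ\theta).$$

Each $e_j$ is 1-Lipschitz and vanishes at zero. By (3) and (8), we can fix $\Omega$ so large that

$$\mathcal R(0)=0,\qquad\|\mathcal R(\theta)-\mathcal R(\tilde\theta)\|\le\tfrac1{32}\|\theta-\tilde\theta\|. \tag{9}$$

Taking $\theta$ constant, the second term of (7) is represented by $6p+3\mathcal R(2p)$.

For the third term, let $g_{\mathbf r,A}$ be the function of Lemma 2 for the first two factors of component $\mathbf r$. The term is represented by

$$G_p=\operatorname{Re}\int_{2p}^1\sum_{\mathbf r}c_{\mathbf r}\Big(I+\sum_{j\ne0}e^{-2\pi\mathrm ijv}M_{j\mathbf r}\Big)\,g_{\mathbf r,A(p,v)}\,dv.$$

By (3), (8) and Lemma 2, the integrand has norm at most $C/\sqrt{A(p,v)}\le Cp/\sqrt{A_0}$. These bounds also justify the interchanges of sums and integrals.

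If $2^{-m}\le\tilde p<p\le2^{1-m}$, the values $A(p,v)$ and $A(\tilde p,v)$ differ only on a set of $v$ of length $2^m(p-\tilde p)$. The lower limits of integration differ by $2(p-\tilde p)$. Hence $\|G_p-G_{\tilde p}\|\le C(p-\tilde p)/\sqrt{A_0}$, uniformly in $m$. We can therefore fix $A_0$ so large that, for all $p,\tilde p\in(0,1/7]$,

$$\|G_p\|\le p/4,\qquad\|G_p-G_{\tilde p}\|\le|p-\tilde p|/4. \tag{10}$$

### 4.3 The constraint equation

By (5), the three representing functions add up to the constant $7p=n/T$ precisely when

$$\theta=p-\mathcal K^{-1}\big[\mathcal R(\theta)+3\mathcal R(2p)+G_p\big]. \tag{11}$$

The Borel functions with $0\le\theta\le2p$ form a complete metric space. On it, by (5), (9) and (10), the right side of (11) differs from $p$ by at most

$$2\Big(\frac{2p}{32}+\frac{6p}{32}+\frac p4\Big)=p.$$

It therefore maps the space into itself, and its Lipschitz constant is at most $1/16$. So (11) has a unique solution $\theta_p$ in this space. With $\theta=\theta_p$, the predictor (6) is exact.

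It remains to check monotonicity. For $\tilde p<p$, put $d=\|\theta_p-\theta_{\tilde p}-(p-\tilde p)\|$. Subtracting the two copies of (11) gives

$$d\le\frac{d+(p-\tilde p)}{16}+\frac{6}{16}(p-\tilde p)+\frac8{16}(p-\tilde p),$$

so that $d\le p-\tilde p$ and $\theta_p\ge\theta_{\tilde p}$. As $T$ increases, neither cut-off in (6) rises and $A(p,V)$ does not fall. Hence $x_T$ does not decrease. ∎

## 5 A Closed Form at Specific Return Periods

The GEV is max-stable: the maximum of $b$ observations is distributed as an increasing affine function of one observation. At certain return periods this fact, with a rank argument of conformal type, gives an exact predictor that can be computed by hand.

Let $b,m\ge2$ and $N=3(b+m)-4$. Split the data, without reference to their values, into two blocks of size $b$, one block of size $b-1$, and $m-1$ triples. Let $M_1>M_2$ be the maxima of the two full blocks, and $M_3$ the maximum of the short block. Let $\rho$ be the largest ratio of upper spacing to lower spacing among the triples.

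**Proposition 1.** *The predictor $\max\{M_3,\ M_1+\rho\,(M_1-M_2)\}$ is exact for the GEV with $T=3bm$.*

*Proof.* Complete the short block with $x_{next}$. An exceedance occurs exactly when the spacing ratio of the three block maxima exceeds $\rho$ and $x_{next}$ is the largest of the $3b$ block members. By max-stability, that ratio and the $m-1$ ratios of the triples are independent and identically distributed. The first event thus has probability $1/m$. It is unchanged by permuting the blocks or the members of a block, so given it the second event has probability $1/(3b)$. ∎

With $b=m=17$, a record of 98 years gives an exact 867-year level.

## 6 Exact Versions of Approximate Predictors

Exactness concerns the mean of $\bar F(x_T)$. The predictor (6) attains the right mean by mixing a few low predictions with many enormous ones. A useful predictor should also be *consistent*, meaning that $T\bar F(x_T)\to1$ in probability as $N\to\infty$. The next result, proved in Appendix 3, reconciles the two requirements. Write $\xi_\pm=\max(\pm\xi,0)$.

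**Theorem 2.** *Let $T=T_N\to\infty$ with $(\log T)^5=o(\sqrt N)$, and let $0<\varepsilon_N\to0$. Let $\hat x$ be any sequence of predictors computed from the first $N-50$ observations. For all sufficiently large $N$ there is an exact GEV predictor $x_T$, equivariant if $\hat x$ is, with the following property. At every GEV whose shape satisfies*

$$(\log T)^5\,T^{\xi_-}=o(\sqrt N), \tag{12}$$

*we have*

$$P(x_T\ne\hat x)\le P\{T\bar F(\hat x)>1+\varepsilon_N\}+o(1).$$

Exactness holds at all parameter values, including those where (12) fails or $\hat x$ performs badly.

To apply the theorem, put $Q(z)=\int_0^ze^{\xi y}\,dy$, so that $F(\mu+\sigma Q(z))=\exp(-e^{-z})$. The true level corresponds to $z=\log T+o(1)$. Parameter errors of size $O_P(N^{-1/2})$ move it by $O_P\{N^{-1/2}(\log T)^2T^{\xi_+}\}$, while $Q'(z)$ is of order $T^\xi$. Under (12), the plug-in predictor from a $\sqrt N$-consistent fit therefore has $T\bar F(\hat x)=1+o_P(1/\log T)$. Taking $\varepsilon_N=1/\log T$ gives

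$$P(x_T=\hat x)\to1.$$

The exact predictor is then consistent and shares every limit law of the plug-in predictor.

This applies in particular to maximum likelihood over a compact subset of $\{\xi>-1/2\}$ containing the true parameter in its interior. That estimator is asymptotically normal at rate $\sqrt N$, with the inverse Fisher information as covariance (Bücher and Segers, 2017, Proposition 3.3). In this range and under (12), exact matching is thus compatible with the asymptotic efficiency of maximum likelihood.

The power of $T$ in (12) cannot be improved.

**Proposition 2.** *If $\xi<0$, $T\ge N\log N$ and $T^{|\xi|}\ge\sqrt N$, then no sequence of equivariant predictors is consistent at shape $\xi$.*

*Proof.* Put $\alpha=1/|\xi|$ and $d=2T^{-1/\alpha}$. By equivariance we may take $\bar F(-y)=1-\exp(-y^\alpha)$ for $y>0$. A consistent predictor lies in $(-d,0)$ with probability tending to one. For data shifted by $d$, it lies in $(0,d)$ with probability tending to one. The two sample laws would thus be asymptotically singular.

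Now let $\psi(y)=\sqrt\alpha\,y^{(\alpha-1)/2}\exp(-y^\alpha/2)$ be the root density. Splitting the integral at $y=d$, the squared Hellinger distance for one observation is at most

$$Cd^\alpha+d^2\int_d^\infty\psi'(y)^2\,dy\le C\{d^2+d^\alpha\log(1/d)\}=O(1/N).$$

The Hellinger affinity of the two sample laws stays away from zero, which is a contradiction. ∎

For $T=N^\beta$ with $\beta>1$, condition (12) reads $\xi>-1/(2\beta)$. Proposition 2 rules out consistency at every other shape.

## 7 Application to Other Three-Parameter Families

The general families raised by McRobie (2013a) arise from (1) by giving $Y$ some other known continuous distribution function $H$ on $(0,\infty)$. Let $y^*\le\infty$ be its upper end point.

**Theorem 3.** *Suppose that, for some $B$ and all $0\le y<y^*$,*

$$H(y)=\sum_{j\ge1}a_jy^j,\qquad a_1>0,\qquad\sum_{j\ge1}j^{10}|a_j|\,y^j\le B\{1-H(y)\}^{-B}.$$

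*Then there is an $N_0(H)$ such that the conclusion of Theorem 1 holds in this family for all $N\ge N_0(H)$.*

*Proof.* Section 4 used the GEV only through (3) and (5). Given $Y_K=y$, the ratios $u_i$ have density

$$(K-1)!\,H(y)^{1-K}\prod_{i<K}\ \sum_jja_jy^ju_i^{j-1}.$$

Expand the product and average over $y$ to define the coefficients. Put $R(y)=\sum j^{10}|a_j|y^j/H(y)$. We have $r_{12}\le12\prod j_i$, and $(K-1)!$ times the integral of a symmetric function over the ordered simplex is its integral over the cube. Hence

$$\sum|c_{\mathbf r}|\,r_{12}^{10}\le12^{10}\,\mathbb E\,R(Y_{13})^{12},\qquad\sum|c_{rs}|\le\mathbb E\,R(Y_3)^2,\qquad c_{12}=\mathbb E\Big(\frac{a_1Y_3}{H(Y_3)}\Big)^2.$$

Now $a_1y/H\le R\le C(1-H)^{-B}$, and both $a_1y/H$ and $R$ tend to one as $y\to0$. Also $H(Y_K)$ is Beta$(K,n-K+1)$. The first expectation is therefore finite for large $n$, and the other two tend to one by uniform integrability. This gives (3) and (5). ∎

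The condition holds when $1-H(y)=(1-hy)^{1/h}$ with $h>0$ known. These are the kappa distributions of Hosking (1994), and $h=1$ is the GPD.

It also holds for any finite mixture of gamma laws with integer shapes that includes an exponential component, since the series then grows at most exponentially and $1-H$ decays exponentially. Such mixtures are dense in total variation among the laws on $(0,\infty)$ with a density.

## 8 Summary

An unknown shape parameter does not prevent exact probability matching for the GEV. Twenty-four independent observations suffice at every return period $T\ge N+1$. In large samples, under (12), an exact predictor can agree with a $\sqrt N$-consistent plug-in predictor with probability tending to one. Reversing signs gives the corresponding lower prediction limits for the three-parameter Weibull distribution.

The predictor (6) establishes existence and is not proposed for design, and the number 24 is not claimed to be minimal. The predictors of Sections 5 and 6 depend on the order of the observations. Theorem 2 controls the probability of an alteration but not its size, and it does not assert monotonicity in $T$. We have not settled whether any prior gives exact matching, or whether Theorem 3 holds for every $H$.

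## Appendix 1: The law of an elemental

We prove Lemma 1. Put $\tau=e^\lambda/(1+e^\lambda)$ and $D(\tau)=r\tau+s(1-\tau)$. As a function of $\tau$, the elemental is

$$\ell(\tau)=s\log\tau-r\log(1-\tau),\qquad\frac{d\ell}{d\tau}=\frac{D(\tau)}{\tau(1-\tau)}.$$

At $\xi=0$, the variable $r\tau/D(\tau)=E_1/(E_1+E_2)$ is uniform. The distribution function $\mathcal W$ of $W_{rs}$ therefore satisfies

$$\mathcal W(\ell(\tau))=r\tau/D(\tau).$$

For $(r,s)=(1,2)$ this gives $\mathcal W(x)=(1+4e^{-x})^{-1/2}$.

**The dependence on $\xi$.** For $\xi\ne0$, put $b=\xi E_1/r$ and $a=\xi E_2/s$, so that $\tau=(e^b-1)/(e^b-e^{-a})$. Define $\nu=\tau e^{-a}$. Then $1-\nu=(1-\tau)e^b$, and

$$a=\log\frac\tau\nu,\qquad b=\log\frac{1-\nu}{1-\tau},\qquad rb+sa=\ell(\tau)-\ell(\nu).$$

The map $(a,b)\mapsto(x,z)=(\ell(\tau),\ell(\nu))$ is a bijection from the quadrant $\{a/\xi>0,\ b/\xi>0\}$ onto the half-plane $\{(x-z)/\xi>0\}$. Its inverse has Jacobian

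$$\left|\frac{\partial(a,b)}{\partial(x,z)}\right|=\frac{|\tau-\nu|}{D(\tau)D(\nu)}=\frac{|\mathcal W(x)-\mathcal W(z)|}{rs}.$$

Thus $(x,z)$ has density $\xi^{-2}e^{-(x-z)/\xi}\,|\mathcal W(x)-\mathcal W(z)|$. Substituting $z=x-\xi y$ and integrating by parts, the density of $x$ is

$$\int_0^\infty e^{-y}\,\frac{\mathcal W(x)-\mathcal W(x-\xi y)}{\xi}\,dy=\int_0^\infty e^{-y}\,\mathcal W'(x-\xi y)\,dy.$$

This is the density of $\xi E+W_{rs}$ with independent terms.

**Comparison of the noises.** For $0<z<1/r$,

$$\begin{aligned}\mathbb E\,e^{zW_{rs}}&=z\int e^{zx}\{1-\mathcal W(x)\}\,dx=sz\int_0^1\tau^{sz-1}(1-\tau)^{-rz}\,d\tau\\&=\frac{\Gamma(1+sz)\,\Gamma(1-rz)}{\Gamma(1+(s-r)z)}.\end{aligned}$$

Since $W_{rs}$ has exponential tails, this extends to imaginary $z$. Malmstén's formula states, for $a>0$ and with $\gamma$ denoting Euler's constant, that

$$\log\Gamma(1+az)=-\gamma az+\int_0^\infty(e^{-zx}-1+zx)\,\frac{k_a(x)}x\,dx,\qquad k_a(x)=\frac1{e^{x/a}-1}.$$

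So $W_{rs}$ is infinitely divisible with no Gaussian part. For $x>0$, its Lévy density is $k_r(x)/x$ at $x$ and $\{k_s(x)-k_{s-r}(x)\}/x$ at $-x$. Now

$$\frac{\partial k_a(x)}{\partial a}=\frac1x\left(\frac{x/(2a)}{\sinh\{x/(2a)\}}\right)^2$$

is positive and increasing in $a$. Hence

$$k_r\ge k_1,\qquad k_s-k_{s-r}\ge k_s-k_{s-1}\ge k_2-k_1.$$

The Lévy measure of $W_{rs}$ therefore dominates that of $W_{12}$. By the Lévy–Khintchine theorem, the ratio of their characteristic functions is the characteristic function of some $\Delta_{rs}$. ∎

## Appendix 2: Products of expectations

Let $w$ be the density of $W$, and let $\bar{\mathcal W}(a)=P(W>a)$. By Lemma 1, the functions $w,w',w''$ are $O(e^{-|x|/2})$. The density $h$ of $\xi E+W$ is smooth, vanishes at infinity, and satisfies $h+\xi h'=w$. Integrating,

$$P(\xi E+W>a)=\bar{\mathcal W}(a)+\xi h(a). \tag{13}$$

With $z=a+x-y$, the same differential equation gives

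$$\xi\,\frac d{dy}\{h(y)h(z)\}=w(y)h(z)-h(y)w(z).$$

Integrate over $y>a$, and exchange $y$ and $z$ in the first term on the right. With $S=\mathbf 1\{y>a\}-\mathbf 1\{y<x\}$, the result is

$$\xi\,h(a)h(x)=\int S\,w(a+x-y)\,h(y)\,dy. \tag{14}$$

The right side is linear in $h$, and its kernel is free of $\xi$. Differentiating in $a$ gives

$$h(a)h(x)=w(a)h(x)+w(x)h(a)-\int S\,w'(a+x-y)\,h(y)\,dy. \tag{15}$$

**Proof of Lemma 2.** By Lemma 1, write $\ell_{rs}(\lambda)=L+\Delta$ and $\ell_{\tilde r\tilde s}(\tilde\lambda)=\tilde L+\tilde\Delta$, where the four terms are independent and $L,\tilde L$ have density $h$. Condition on $\Delta,\tilde\Delta$. The event is $L>a(\tilde L)$, where

$$a(x)=\ell_{rs}\big(A\{1+\zeta(x)^2\}\big)-\Delta,\qquad\zeta(x)=\ell_{\tilde r\tilde s}^{-1}(x+\tilde\Delta).$$

By (13) and (14), its conditional probability is represented by

$$g(y)=\bar{\mathcal W}(a(y))+\int\big(\mathbf 1\{y>a(x)\}-\mathbf 1\{y<x\}\big)\,w(a(x)+x-y)\,dx.$$

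We bound the integral absolutely, which also justifies the use of Fubini's theorem. The set where $|\zeta(x)|\le\tilde s/\sqrt A$ is an interval of length at most $2\tilde s^2/\sqrt A$, and it contributes at most $\|w\|$ times that length. On each of the two remaining half-lines,

$$|a'(x)|\ge2A|\zeta(x)|/\tilde s\ge2\sqrt A.$$

There $a(x)+x$ is monotone, with slope at least $\sqrt A$ in modulus. Each half-line thus contributes at most $1/\sqrt A$.

Finally, average $g$ over $\Delta,\tilde\Delta$. Its first term then lies between zero and

$$P\{W+\Delta>\ell_{rs}(A)\}=P_0^{rs}(\lambda>A)=\frac s{s+re^A}\le se^{-A}.$$

Together these bounds prove the lemma. ∎

**Proof of Lemma 3.** For bounded $f$ and $g$, define

$$M_fg(y)=\langle g\rangle_0\,f(y)+\langle f\rangle_0\,g(y)-\iint f(a)g(x)\,S\,w'(a+x-y)\,da\,dx.$$

We have

$$\iint|S\,w'(a+x-y)|\,da\,dx=\int|y-z|\,|w'(z)|\,dz\le C(1+|y|),$$

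which is integrable against $h$. So (15) gives $\langle f\rangle_\xi\langle g\rangle_\xi=\langle M_fg\rangle_\xi$.

Call $f$ *$\delta$-oscillatory* if $\|f\|\le1$ and $f=u'+v$, where $u$ is continuously differentiable and $\|u\|+\|u\|_{L^1}+\|v\|_{L^1}\le\delta$. For such $f$, integration by parts gives $|\langle f\rangle_0|\le C\delta$.

In the double integral, for fixed $x$ and $y$, the variable $a$ runs over a half-line with end point $y$. Integrating by parts, the modulus of the inner integral over $a$ is at most

$$|u(y)|\,|w'(x)|+\int|u(a)|\,|w''(a+x-y)|\,da+\int|v(a)|\,|w'(a+x-y)|\,da.$$

The integral of this over $x$ is at most $C\delta$. Hence $M_f$ is within $C\delta$, in operator norm, of the rank-one operator $\Pi_fg=\langle g\rangle_0f$.

If $\tilde f$ is also $\delta$-oscillatory, then $\|\Pi_f\Pi_{\tilde f}\|\le|\langle\tilde f\rangle_0|\le C\delta$. Since $\|\Pi_f\|,\|\Pi_{\tilde f}\|\le1$, it follows that

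$$\|M_fM_{\tilde f}\|\le C(\delta+\delta^2). \tag{16}$$

Now regard $f=e^{\mathrm i\omega\sinh\lambda}$ and $q=\ell_{rs}'(\lambda)/\cosh\lambda$ as functions of $x=\ell_{rs}(\lambda)$. Then

$$f=\frac d{dx}\Big(\frac{qf}{\mathrm i\omega}\Big)-\frac f{\mathrm i\omega}\,\frac{dq}{dx}.$$

Here $\|q\|\le s$ and $\int q\,dx\le\pi s^2$, while $dq/dx$ is bounded with $\int|dq/dx|\,dx\le2\pi s$. So $f$ is $\delta$-oscillatory with $\delta=Cs^2/|\omega|$. The same holds for $\mathcal K_{rs}e^{\mathrm i\omega\sinh}$, which is an average of translates of $f$.

Take $f_i=\mathcal K_{r_is_i}e^{\mathrm i\omega\sinh}$ and $M=M_{f_1}M_{f_2}M_{f_3}M_{f_4}$. By independence, the expectation in the lemma is $\prod\langle f_i\rangle_\xi$, so $M$ has the required action. By (16), $\|M\|\le(Cs^4/|\omega|)^2$. ∎

## Appendix 3: The correction of an approximate predictor

We prove Theorem 2, with notation local to this appendix. Max-stability is used to halve a tail probability repeatedly, which gives a ladder of levels ending just below the target. The larger of $\hat x$ and the top rung then has an exceedance probability with an unbiased estimator that *never* much exceeds $1/T$. Theorem 1 supplies the remainder. On the null set of tied data we put $x_T=\hat x$.

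**Constants.** Put

$$t=\log T,\qquad k=\lfloor(N-50)/5\rfloor,\qquad\delta=t/\sqrt N,\qquad\epsilon=\max(4\varepsilon_N,\ t^{-1/2}).$$

Then $\delta=o(t^{-4})$. Choose an integer $J$ and $\eta\in[t^{-2},2t^{-2})$ with $2^{-J}\eta=(1+\epsilon/2)/T$, and put $\kappa=2(1-\eta-\delta)$. For large $N$ we have $1\le J\le2t$, $\ 3/2\le\kappa\le2$, and

$$\kappa^{-J}(\eta+\delta)=\{1+\epsilon/2+O(1/t)\}/T. \tag{17}$$

**The ladder.** From the first $5k$ observations form three lists $\mathsf A,\mathsf C,\mathsf D$ of $k$ observations each, and a list $\mathsf B$ of $k$ maxima of pairs, using no observation twice. Write $\mathsf A(q)$ for the $\lceil kq\rceil$-th smallest member of $\mathsf A$, and likewise for the other lists. Let $\hat F$ be the empirical distribution function of $\mathsf C$. For $c\ge0$, define the increasing affine functions

$$\begin{aligned}a(c)&=(1+c)\,\mathsf A(\tfrac14)-c\,\mathsf A(\tfrac1{16}),&a^-(c)&=(1+c)\,\mathsf D(\tfrac14-\delta)-c\,\mathsf D(\tfrac1{16}+\delta),\\b(c)&=(1+c)\,\mathsf B(\tfrac14)-c\,\mathsf B(\tfrac1{16}),&b^\pm(c)&=(1+c)\,\mathsf D(\tfrac12\pm\delta)-c\,\mathsf D(\tfrac14\mp\delta).\end{aligned}$$

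Let $c_0$ be the least $c\ge0$ with $\min\{a^-(c),b^-(c)\}\ge\mathsf D(1-\eta)$. Let $c_{j+1}$ be the least $c\ge c_j$ with $a^-(c)\ge b^+(c_j)$. These numbers are affine invariants of $\mathsf D$ alone. Put $a_j=a(c_j)$, $\ b_j=b(c_j)$ and $x^*=\max(\hat x,a_J)$.

Let $\mathcal G$ be the event that $\hat F(\mathsf D(1-\eta))\ge1-\eta-\delta$ and that, for $q=1/16$ and $q=1/4$,

$$\mathsf D(q-\delta)\le\mathsf A(q)\le\mathsf D(q+\delta),\qquad\mathsf D(\sqrt q-\delta)\le\mathsf B(q)\le\mathsf D(\sqrt q+\delta).$$

This event depends only on ranks. On it, $a^-\le a$ and $b^-\le b\le b^+$, so that

$$\mathsf D(1-\eta)\le a_0,\qquad\mathsf D(1-\eta)\le b_j\le a_{j+1}. \tag{18}$$

Let $\mathcal E$ be the event that the empirical distribution functions of $\mathsf A,\mathsf C,\mathsf D$ are uniformly within $\delta/10$ of $F$, and that of $\mathsf B$ is uniformly within $\delta/10$ of $F^2$. Since $1/k=o(\delta)$, we have $\mathcal E\subset\mathcal G$ for large $N$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform error above $u$ by $2e^{-2ku^2}$ (Massart, 1990). Thus

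$$P(\mathcal G^c)\le P(\mathcal E^c)\le8e^{-k\delta^2/50}=o(T^{-2}). \tag{19}$$

**An unbiased estimator.** Let $x'$ be observation number $N-49$, and put $p_j=P(x'>a_j)$. Let $x''$ be any one of the observations forming $\mathsf C$. Then $\max(x',x'')$ and $\mathsf B$ together form a sample from $F^2$, which is an increasing affine image of $F$. Conditioning on $\mathsf D$, and averaging over the choice of $x''$, we get

$$p_j=P\{\max(x',x'')>b_j\}=2\,\mathbb E\big[\hat F(x')\,\mathbf 1\{x'>b_j\}\big].$$

Define

$$U=\mathbf 1\{a_J<x'\le\hat x\}+\sum_{j=0}^{J-1}\kappa^{j-J}\Big[2\hat F(x')\,\mathbf 1\{x'>b_j\}-\kappa\,\mathbf 1\{x'>a_{j+1}\}\Big],$$

$$Z=\kappa^{-J}\{1-\hat F(a_0)\}-U.$$

The mean of the sum telescopes to $\kappa^{-J}p_0-p_J$, and $\mathbb E\{1-\hat F(a_0)\}=p_0$. Therefore, at every GEV,

$$\mathbb E\,Z=p_J-P(a_J<x'\le\hat x)=P(x_{next}>x^*).$$

Always $|U|\le5$ and $|Z|\le6$. On $\mathcal G$, (18) makes each square bracket non-negative, and $U$ vanishes unless $x'>\mathsf D(1-\eta)$. So on $\mathcal G$,

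$$-5\cdot\mathbf 1\{x'>\mathsf D(1-\eta)\}\le Z\le\kappa^{-J}(\eta+\delta).$$

Let $\bar Z$ be the average of $Z$ over all permutations of the first $N-49$ observations. It has the same mean as $Z$. For any data without ties, the fraction of permutations falling in a rank event equals the probability of that event. Also $P\{x'>\mathsf D(1-\eta)\}\le\eta+1/k$. By (17) and (19), for large $N$ and for *every* data set without ties,

$$-6\eta\le\bar Z\le(1+\epsilon)/T.$$

It follows that

$$\hat p=\frac{1/T-(1-\epsilon)\bar Z}{\epsilon}$$

lies between $\epsilon/T$ and $(1/T+6\eta)/\epsilon$. For large $N$, both $\hat p$ and $\epsilon$ thus lie in $(0,1/25]$. None of these requirements on $N$ involves the GEV parameters.

**The exact predictor.** Forty-nine observations remain. Apply Theorem 1 to 24 of them at return period $1/\epsilon$, and let $\mathcal S$ be the event that a 25th exceeds the result. This event is affine invariant and has probability exactly $\epsilon$.

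Off $\mathcal S$, put $x_T=x^*$. On $\mathcal S$, let $x_T$ be the predictor of Theorem 1 computed from the last 24 observations at return period $1/\hat p$. This is a Borel function, because $\hat p$ takes finitely many values, and it is equivariant if $\hat x$ is. By independence,

$$P(x_{next}>x_T)=(1-\epsilon)\,\mathbb E\,\bar Z+\epsilon\,\mathbb E\,\hat p=1/T.$$

**The height of the top rung.** It remains to show that, under (12), for large $N$,

$$T\bar F(a_J)>1+\varepsilon_N\qquad\text{on }\mathcal E. \tag{20}$$

Since $a_J$ is equivariant, we may take $\mu=0$ and $\sigma=1$, so that $F(Q(z))=\exp(-e^{-z})$.

Let $a^0,b^0$ be the versions of $a,b$ built from the true quantiles of $F$ and $F^2$. The map $Q(z)\mapsto Q(z+\log2)$ is affine, and it carries the quantiles of $F$ to those of $F^2$. Hence $a^0(c)=Q(z)$ implies $b^0(c)=Q(z+\log2)$. On $\mathcal E$, the functions $a,a^-$ are within $C\delta(1+c)$ of $a^0$, and $b^\pm$ are within $C\delta(1+c)$ of $b^0$. Constants may now depend on $\xi$.

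Put $\rho=t^{-2}$. For $0\le j\le J$, define an increasing positive sequence $\bar c_j$ by

$$a^0(\bar c_j)=Q(z_j),\qquad z_j=\log(1/\eta)+j\log2+(j+1)\rho.$$

Then $0<z_j\le t+1$ and $1+\bar c_j\le Cte^{\xi_+z_j}$. By (12), uniformly in $j$,

$$C\delta(1+\bar c_j)\le C\delta\,t\,T^{\xi_-}\,Q'(z_j)=o(\rho)\,Q'(z_j).$$

For large $N$, therefore, $a(\bar c_j)$ and $a^-(\bar c_j)$ lie between the two values $Q(z_j\pm\rho/2)$, and $b^\pm(\bar c_j)$ lie between the two values $Q(z_j+\log2\pm\rho/2)$.

Since $\delta/\eta=o(\rho)$, on $\mathcal E$ we also have

$$\mathsf D(1-\eta)\le F^{-1}(1-\eta+\delta)\le Q(-\log(\eta-\delta))\le Q(z_0-\rho/2).$$

Thus $c_0\le\bar c_0$. If $j<J$ and $c_j\le\bar c_j$, then

$$b^+(c_j)\le Q(z_j+\log2+\rho/2)=Q(z_{j+1}-\rho/2)\le a^-(\bar c_{j+1}),$$

so $c_{j+1}\le\bar c_{j+1}$. By induction, $a_J\le Q(z_J+\rho/2)$. Since $J\rho=O(1/t)$ and $1/t\le\epsilon^2$,

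$$T\bar F(a_J)\ge1+\epsilon/2-O(1/t)>1+\epsilon/4\ge1+\varepsilon_N.$$

This proves (20).

On $\mathcal E$, the inequality $T\bar F(\hat x)\le1+\varepsilon_N$ now forces $\hat x>a_J$, and hence $x^*=\hat x$. We conclude that

$$P(x_T\ne\hat x)\le P\{T\bar F(\hat x)>1+\varepsilon_N\}+\epsilon+P(\mathcal E^c),$$

and the last two terms tend to zero. ∎

## References

Bücher, A., Segers, J., 2017. On the maximum likelihood estimator for the Generalized Extreme-Value distribution. Extremes 20, 839–872. arXiv:1601.05702.

Engelhardt, M., Bain, L. J., 1979. Prediction limits and two-sample problems with complete or censored Weibull data. Technometrics 21, 233–237.

Hosking, J. R. M., 1994. The four-parameter kappa distribution. IBM J. Res. Dev. 38, 251–258.

Jewson, S., Sweeting, T., Jewson, L., 2025. Reducing reliability bias in assessments of extreme weather risk using calibrating priors. Adv. Stat. Clim. Meteorol. Oceanogr. 11, 1–22.

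Kamps, U., 1995. A concept of generalized order statistics. J. Statist. Plann. Inference 48, 1–23.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283.

Mattner, L., 1996. Complete order statistics in parametric models. Ann. Statist. 24, 1265–1282.

McRobie, A., 2013a. Probability-matching predictors for extreme extremes. arXiv:1307.7682.

McRobie, A., 2013b. Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

McRobie, A., 2014. An intuitive curve-fit approach to probability-preserving prediction of extremes. arXiv:1408.1532.

Müller, U. K., Wang, Y., 2017. Fixed-$k$ asymptotic inference about tail properties. J. Amer. Statist. Assoc. 112, 1334–1343.

Pasche, O. C., Lam, H., Engelke, S., 2025. Extreme conformal prediction: reliable intervals for high-impact events. arXiv:2505.08578.

Severini, T. A., Mukerjee, R., Ghosh, M., 2002. On an exact probability matching property of right-invariant priors. Biometrika 89, 952–957.

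Vovk, V., Gammerman, A., Shafer, G., 2005. Algorithmic Learning in a Random World. Springer, New York.
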